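# Tight complexity bounds for elitist line search under independent noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Many black box solvers store the noisy value of their best point, never correct it, and accept a trial point only if it beats that value. For noise bounded by $\omega$, their standard guarantee stops at gradient norm $\sqrt{nL\omega}$, where $n$ is the dimension and $L$ the Lipschitz constant of the gradient. We show that for bounded i.i.d. noise a method of this kind has no such limit, and we prove lower bounds for the whole class.

Call a method $q$-elitist if it stores $q$ function values and learns a trial value only when that value replaces a larger stored one. Let $\Delta$ bound the initial optimality gap of a smooth nonconvex function. Under uniform noise, the best $q$-elitist method needs
$$\frac{n^2L^2\Delta\,\omega}{q\,\varepsilon^4}$$
evaluations to reach gradient norm $\varepsilon$. This is exact up to constants for $q=1$, and up to logarithms for $q\le\sqrt n$. The result assumes $2\omega\le\Delta$, $\varepsilon^2\le cL\min\{\Delta,n\omega/q\}$, and $n\ge C\log^2(L\Delta/\varepsilon^2)$.

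A second theorem treats log-concave noise with budgets $N\ge C(nL\Delta/\varepsilon^2)\log N$, provided $n\ge C\log^2N$ and the noise range is at most $\Delta$. For Gaussian noise with standard deviation $\sigma$, it shows that $\sqrt{nL\sigma/q}$ is the true limit accuracy, up to powers of $\log N$.

**Keywords** Noisy black box optimization · randomized line search · elitist methods · complexity bounds · lower bounds

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where the $t$th evaluation, made at a point $z$, returns $\tilde f(z)=f(z)+\xi_t$. The gradient $g$ of $f$ is not available. A point $z$ with $\|g(z)\|\le\varepsilon$ in the Euclidean norm is called **$\varepsilon$-stationary**.

Kimiaei [14] analyzed a randomized line search for this problem, assuming only $|\xi_t|\le\omega$. The search compares trial values with the stored value of the best point. It does not evaluate that point again, and it uses no information about the noise. The analysis yields a gradient of order $\sqrt{n\omega}$.

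The experiments in [14], however, use independent uniform noise. This leaves three questions.

- Is the limit $\sqrt{n\omega}$ real when the noise is random?
- Can better directions, better step size rules, or a set of stored best points improve the complexity?
- Do conclusions drawn from uniform noise carry over to other distributions?

We answer these questions for the class of methods that discard the values of unsuccessful trials.

### 1.1 Related work

Stored noisy values have mainly been studied in evolutionary computation.

- Arnold & Beyer [3] analyzed the overvaluation of the incumbent in the (1+1) evolution strategy on the sphere. In [4] they explained how recombination helps against noise.
- Jebalia et al. [13] showed, for multiplicative noise on the sphere, that the lower end of the noise distribution decides between convergence and divergence.
- Antipov & Doerr [2] proved on a discrete benchmark that omitting re-evaluations improves robustness.
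- Han et al. [12] gave rates for pure random search under compactly supported noise.

So the importance of the lower edge of the noise has been noticed before. Other work obtains convergence by changing the acceptance test. Dzahini et al. [10, Section 3.1.2] treat uniform noise with a direct search that is given the noise level. Zhou & Spall [18] use averages and thresholds.

Our class is a continuous, noisy relative of the elitist black box models of Doerr & Lengler [9], except that we allow unlimited memory. Counting the possible outcomes of comparisons is the basis of the lower bounds of Teytaud & Gelly [15].

### 1.2 Known limit accuracy and complexity bounds

We use the following assumptions.

(A1) The gradient $g$ is Lipschitz continuous with constant $L$.

(A2) $f(x^0)-\widehat f\le\Delta$, where $\widehat f:=\inf f$.

(A3) The $\xi_t$ are i.i.d., independent of the randomness of the method, with distribution function $F(t):=\Pr(\xi_0<t)$.

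Throughout, $c$ and $C$ are positive constants that may change from place to place. They are absolute unless stated otherwise. We put
$$T:=\frac{L\Delta}{\varepsilon^2},\qquad \delta:=\frac{\varepsilon^2}{nL},\qquad \rho_N:=\mathbf E\Big[\xi_0-\min_{0\le t\le N}\xi_t\Big].$$
Here $\delta$ is the order of the gain of one good random step, and $nT=\Delta/\delta$. We call $\rho_N$ the **noise range**.

The known bounds are as follows.

- **Without noise**, random directions need $\mathcal O(nT)$ evaluations [7]. Xia & Yuan [17] proved that this is optimal for $n\ge CT\log T$.
- **With bounded noise**, the guarantees for the line search in [14] and for methods based on finite differences [5, 6] stop at $\varepsilon$ of order $\sqrt{nL\omega}$.
- **With noise of bounded variance**, averaging needs $\mathcal O(n^2\varepsilon^{-6})$ evaluations when the other parameters are fixed [1].

### 1.3 An overview of our results

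(i) (**No limit accuracy**) For every bounded i.i.d. noise, a monotone random search without re-evaluations satisfies $g(x^t)\to0$ almost surely. It needs no knowledge of $L$ or of the noise (Theorem 1).

(ii) (**Exact complexity**) Let the noise have a continuous distribution on an interval of length $2\omega\le\Delta$. Suppose it puts mass of order $(t/\omega)^a$ within distance $t$ of the lower end. Uniform noise has $a=1$. For $T\ge C$, $n\ge C\log^2T$, and $\omega\ge Cq\delta$, every $q$-elitist method needs
$$c\,nT\Big(\frac{\omega}{q\delta}\Big)^a$$
evaluations. This is attained up to a constant for $q=1$, and up to logarithms for $q\le\sqrt n$ (Theorem 4). The constants depend on the shape of the distribution. In this range, no 1-elitist rule for directions or step sizes improves the worst-case order of plain random search.

(iii) (**Log-concave noise**) Let $Q$ be the quantile function of the noise, and let $p=nT/N$. Up to logarithms, $N$ evaluations suffice for a $q$-elitist method exactly when
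$$Q(p)-Q(p/e)\le q\delta .$$
This holds for $q\le\sqrt n$, $T\ge C$, $N\ge CnT\log N$, $n\ge C\log^2N$, and $\rho_N\le\Delta$ (Theorem 5).

(iv) (**Uniform versus Gaussian noise**) Take $L=\Delta=1$, a small fixed $\varepsilon$, and noise with standard deviation $n^{-1/4}$. The best 1-elitist method needs $\Theta(n^{7/4})$ evaluations if the noise is uniform. It needs at least $e^{c\sqrt n}$ evaluations if the noise is Gaussian (Corollary 1).

The main work is the lower bound. An elitist method learns mainly through its successes. Each success uses up part of the finite distance between the stored values and $\widehat f$, so most successes must win by a small margin. The lower tail of the noise determines how long one has to wait for such successes.

Section 2 defines the class. Sections 3–5 give two algorithms and their bounds. Section 6 proves the lower bound, and Section 7 combines the two sides.

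## 2 Search directions and elitist methods

We need two standard facts about random directions.

**Proposition 1** *Let $u$ be uniform on the unit sphere of $\mathbb R^n$.*

*(i) For every $g\in\mathbb R^n$, $\Pr\big(g^Tu\le-\|g\|/\sqrt{2n}\big)\ge1/24$.*

*(ii) If $\phi$ is $\lambda$-Lipschitz on the sphere, then $\Pr\big(|\phi(u)-\mathbf E\phi(u)|>\lambda t\big)\le2e^{-cnt^2}$.*

*Proof* For $g\ne0$, the variable $X=\sqrt n\,g^Tu/\|g\|$ is symmetric, with $\mathbf EX^2=1$ and $\mathbf EX^4\le3$. The Paley–Zygmund inequality gives $\Pr(X^2\ge1/2)\ge1/12$, which proves (i). Part (ii) is concentration on the sphere [16, Theorem 5.1.4]. □

**Definition 1** A **$q$-elitist method** first observes $\tilde f(x^0)$. It keeps a list of $q$ numbers, all initially equal to $\tilde f(x^0)+\Delta$. In **trial** $t$, it chooses a point $z_t$, an entry of the list, and a real **bar** $b_t$ not exceeding that entry.

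- If $\tilde f(z_t)<b_t$, the trial is a **success**. The value $\tilde f(z_t)$ is revealed and replaces the chosen entry.
- Otherwise the method learns only that the trial failed.

The choices may be randomized. They may depend on the whole observed history and on $L,\Delta,\varepsilon,F$. The initial allowance $\Delta$ only enlarges the class, and leaves room for a starting population.

The class contains the following methods.

- With $q=1$: direct searches with simple or sufficient decrease, and (1+1) evolution strategies, with any adaptation driven by successes and failures.
- Line searches whose extrapolations have at most $q-1$ successes and keep their best point. The basic solver of [14] has this form once it keeps the best point of each extrapolation.
- Population methods with $q$ members and greedy replacement, provided the initial values respect the allowance.

It excludes methods that use the values of failed trials, overwrite a stored value by a larger one, or relax the acceptance test.

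The next result limits the total margin by which the trials can succeed. Put
$$I(t):=\mathbf E(t-\xi_0)_+=\int_{-\infty}^tF(\tau)\,d\tau .$$

**Proposition 2** *Under (A2) and (A3), every $q$-elitist method satisfies*
$$\mathbf E\sum_{t=1}^NI\big(b_t-f(z_t)\big)\le q(2\Delta+\rho_N).$$

*Proof* The sum of the list starts at $q(f(x^0)+\xi_0+\Delta)$. During the first $N$ trials it stays at least $q(\widehat f+\min_{t\le N}\xi_t)$. Trial $t$ lowers it by at least $(b_t-\tilde f(z_t))_+$, whose conditional mean is $I(b_t-f(z_t))$. □

## 3 MRS, a monotone random search

The algorithm **MRS** is 1-elitist. Its step size is drawn afresh in each iteration, so failures caused by noise cannot make it collapse. Searching over dyadic radii is also used, without noise, by Golovin et al. [11].

**Algorithm 1 MRS**

Given probabilities $\pi_j$ ($j\in\mathbb Z$), set $y_0:=\tilde f(x^0)$. For $t=0,1,2,\dots$:

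1. Draw $j$ with probability $\pi_j$, and draw $u$ uniformly from the unit sphere.
2. Evaluate $\tilde f(z)$ at $z:=x^t+2^ju$.
3. If $\tilde f(z)<y_t$, set $(x^{t+1},y_{t+1}):=(z,\tilde f(z))$. Otherwise set $(x^{t+1},y_{t+1}):=(x^t,y_t)$.

Let $j(\varepsilon)$ be an integer with
$$\tfrac14\le2^{j(\varepsilon)}L\sqrt n/\varepsilon\le\tfrac12 .$$
If $L$ and $\varepsilon$ are known, one may take $\pi_{j(\varepsilon)}=1$. The choice $\pi_j\propto(1+j^2)^{-1}$ needs no such knowledge and costs a squared logarithm.

## 4 Bounds for MRS

In this section the noise may depend on the history. In place of (A3) we use the following condition on numbers $\ell,s,p$:
$$\Pr\big(\xi_t\le\ell+s\mid\text{past and current trial point}\big)\ge p\quad\text{for all }t\ge1. \tag{1}$$

Given $\varepsilon$ and $\ell$, call iteration $t$ **open** if the stored noise $y_t-f(x^t)$ is at least $\ell$ and, in addition,
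$$\|g(x^t)\|>\varepsilon\qquad\text{or}\qquad y_t-f(x^t)\ge\ell+\delta/4 .$$
The following result shows that open iterations make progress at a fixed rate.

**Proposition 3** *Assume (A1), (A2), and (1) with $s=\delta/16$. An open iteration lowers $y_t$ by at least $\delta/16$ with conditional probability at least $\pi_{j(\varepsilon)}p/24$. Hence the expected number of open iterations among the first $N$ is at most*
$$\frac{384(\Delta+\rho_N)}{\pi_{j(\varepsilon)}\,p\,\delta}. \tag{2}$$

*Proof* Suppose that $j(\varepsilon)$ is drawn. Write the step size as $\theta\varepsilon/(L\sqrt n)$, with $\theta\in[\frac14,\frac12]$.

Case 1. $\|g(x^t)\|>\varepsilon$. By Proposition 1(i) and (A1), with probability at least $1/24$,
$$f(z)\le f(x^t)-\delta\big(\theta/\sqrt2-\theta^2/2\big)\le f(x^t)-\delta/8\le y_t-\ell-\delta/8 .$$

Case 2. $y_t-f(x^t)\ge\ell+\delta/4$. With probability at least $1/2$ we have $g(x^t)^Tu\le0$, and then
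$$f(z)\le f(x^t)+\delta/8\le y_t-\ell-\delta/8 .$$

In both cases, (1) now gives $\tilde f(z)\le y_t-\delta/16$ with conditional probability at least $p$. This proves the first claim. Since $\mathbf E(y_0-y_N)\le\Delta+\rho_N$, the bound (2) follows. □

For arbitrary noise with $|\xi_t|\le\omega$, condition (1) holds with $\ell=-\omega$, $s=2\omega$, and $p=1$. This recovers the limit accuracy $\sqrt{nL\omega}$ of [14]. For i.i.d. bounded noise, let $\ell$ be the left end of the support. Then (1) holds for *every* $s>0$ with some $p>0$, and the limit disappears.

**Theorem 1** *Assume (A1) and (A2). Suppose that all noise values lie in $[\ell,\ell+2\omega]$, and that (1) holds for every $s>0$ with some $p(s)>0$. Run **MRS** with $\pi_j\propto(1+j^2)^{-1}$.*

*(i) For every $\varepsilon>0$, the expected total number of iterations with $\|g(x^t)\|>\varepsilon$ is at most*
$$\frac{384(\Delta+2\omega)}{\pi_{j(\varepsilon)}\,p(\delta/16)\,\delta}.$$
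*In particular, $g(x^t)\to0$ almost surely.*

*Now let the noise be i.i.d. uniform on $[-\omega,\omega]$. Let $\tau_\zeta$ be the first time after which $f(x^t)-\widehat f\le\zeta$ always holds, and let $\widetilde{\mathcal O}$ hide logarithms of the parameters.*

*(ii) If $f$ is convex and $\{f\le f(x^0)+2\omega\}$ lies within distance $r_0$ of a minimizer, then*
$$\mathbf E\tau_\zeta=\widetilde{\mathcal O}\big(nLr_0^2/\zeta+n^2L^2r_0^4\,\omega/\zeta^3\big).$$

*(iii) If $f$ is $\mu$-strongly convex, then*
$$\mathbf E\tau_\zeta=\widetilde{\mathcal O}\big(nL/\mu+(nL/\mu)^2\omega/\zeta\big).$$

*Proof* (i) Every such iteration is open, and $\rho_N\le2\omega$. Let $N\to\infty$ in (2). Almost sure convergence follows by taking $\varepsilon=1,\frac12,\frac13,\dots$.

(ii), (iii) The quantity $U_t:=y_t-\ell-\widehat f$ is nonincreasing and is at least $f(x^t)-\widehat f$. Also $f(x^t)\le f(x^0)+2\omega$. Fix $\zeta'=2^i\zeta$ with $i\ge0$ and $\zeta'<f(x^0)-\widehat f+2\omega$.

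Put $\varepsilon=\zeta'/(2r_0)$ in case (ii), and $\varepsilon=\sqrt{\mu\zeta'}$ in case (iii). Then $\|g(x^t)\|\le\varepsilon$ implies $f(x^t)-\widehat f\le\zeta'/2$. Moreover $\delta\le\zeta'$. In case (ii) this uses $f(x^0)-\widehat f+2\omega\le Lr_0^2/2$, which is (A1) applied at a boundary point of the level set.

Hence every iteration with $\zeta'<U_t\le2\zeta'$ is open. Together these iterations lower $U_t$ by at most $2\zeta'$. Since $1/p(\delta/16)\le1+32\omega/\delta$, Proposition 3 bounds their expected number by
$$C\pi_{j(\varepsilon)}^{-1}\big(\zeta'/\delta+\omega\zeta'/\delta^2\big).$$
Summing over $i$ proves both bounds. □

## 5 PRS, a search with $q$ stored values

With $q$ stored values, a method can collect several successes before it has to move. The algorithm **PRS** uses this freedom to probe at a larger radius and to combine the probed directions, in the spirit of recombination [4]. Its analysis uses concentration of finite differences on the sphere, as in [1].

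Let $N$ be the budget, let $0<\eta\le1/4$ and $0<p\le1$, and let $C_1$ be a large absolute constant. Put
$$\Lambda:=\log\frac N\eta,\qquad k:=\Big\lfloor\frac q{C_1^2\Lambda}\Big\rfloor,\qquad M:=\Big\lceil\frac{C_1\Lambda}p\Big\rceil,\qquad \kappa:=C_1\sqrt{\frac\Lambda n},$$
$$r:=\frac{10^{-5}k\varepsilon}{Ln\kappa},\qquad s:=\frac{10^{-5}r\varepsilon}{\sqrt n},\qquad \alpha:=\frac{\varepsilon}{100L\sqrt n}.$$

**Algorithm 2 PRS**

Set $x:=x^0$ and $B:=\tilde f(x^0)+\Delta$. Repeat the following stage, stopping if a stage ever reaches $q$ successes.

1. Draw independent uniform unit vectors $u_1,\dots,u_k$.
2. For each of the $2k$ probes $z=x\pm ru_i$, set $y(z):=B$. Make $M$ trials at $z$ with bar $y(z)$, replacing $y(z)$ by the new value after each success.
3. Let $\sigma_i\in\{\pm1\}$ be the sign of $y(x+ru_i)-y(x-ru_i)$.
4. Set $B:=\min_zy(z)$ and $x:=x-\alpha\sum_i\sigma_iu_i$.

At the start of a stage no list entry is below $B$. Before any trial of the stage, fewer than $q$ entries have been replaced. Choosing the largest entry each time therefore makes **PRS** $q$-elitist.

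The next result shows that, up to logarithms, **PRS** can use an edge of the noise that is $q$ times wider than the one used by **MRS**.

**Theorem 2** *Assume (A1)–(A3), $T\ge1$, $C_1^4\Lambda^2\le q\le\sqrt n$, and $Np\ge CnT\Lambda$. Then $s\ge cq\delta/\Lambda^{3/2}$. Suppose that some $\ell$ satisfies*
$$F(\ell)\le\frac{\eta}{2(N+1)},\qquad F(\ell+s)\ge p .$$
*Then, with probability at least $1-\eta$, **PRS** evaluates a $2\varepsilon$-stationary point within $N$ trials.*

*Proof* The parameters satisfy
$$C_1\Lambda\le k\le\sqrt n,\qquad k\kappa\le1,\qquad Lr\le10^{-5}\varepsilon,\qquad s=\frac{10^{-10}k\delta}{C_1\sqrt\Lambda}.$$
This gives the bound on $s$.

Let $f_r(x):=\mathbf Ef(x+ru)$ be the spherical mean of $f$. Its gradient is $L$-Lipschitz and differs from $g$ by at most $Lr$. In a stage with center $x$, write $g=g(x)$ and $\Gamma=\|g\|$. Consider the following events.

(a) $|f(z)-f_r(x)|\le r(\Gamma+Lr)\kappa$ for all probes $z$.

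(b) $|f(x+ru_i)-f(x-ru_i)-2rg^Tu_i|\le2Lr^2\kappa$ for all $i$.

(c) $|(\nabla f_r(x)-g)^Tu_i|\le Lr\kappa$ for all $i$, and $|u_i^Tu_j|\le\kappa$ for all $i\ne j$.

(d) $\sum_i|g^Tu_i|\ge k\Gamma/(40\sqrt n)$.

(e) At each probe, one of the $M$ noise values is at most $\ell+s$, and the sequence of these values sets at most $C_1\Lambda$ strict lower records.

Each single inequality fails with conditional probability at most $2e^{-cC_1\Lambda}$. For (a)–(c) this is Proposition 1(ii), since the function in (b) is odd and $2Lr^2$-Lipschitz in $u_i$. For (d) it follows from Proposition 1(i), symmetry, and Chernoff's bound. For (e), note that $(1-p)^M\le e^{-C_1\Lambda}$. Also, the number of records is dominated by a sum of independent Bernoulli variables with means $1/i$, $i\le M\le N$.

There are at most $CN^2$ inequalities. So with probability at least $1-\eta$, they all hold and all noise values are at least $\ell$. Assume this from now on. A stage then has at most $2kC_1\Lambda<q$ successes, so the method does not stop.

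We show by induction that, while the centers satisfy $\Gamma>\varepsilon$,
$$B\ge f(z)+\ell+s\quad\text{for all probes }z\text{ of the current stage}. \tag{3}$$
In the first stage, $B\ge f(x^0)+\ell+\Delta$ and $\Gamma\le\sqrt{2L\Delta}$. Since $r\Gamma+Lr^2/2+s\le\Delta$, (3) holds.

Assume (3). By (e), $y(z)-f(z)-\ell\in[0,s]$ for all probes. With (b) and (c), this gives
$$\sigma_i\nabla f_r(x)^Tu_i\ge|g^Tu_i|-3Lr\kappa-s/r\ge|g^Tu_i|-4\cdot10^{-5}\varepsilon/\sqrt n .$$
Put $S=\sum_i\sigma_iu_i$. Then (d) gives $\nabla f_r(x)^TS\ge k\Gamma/(50\sqrt n)$, and (c) gives $\|S\|^2\le2k$. Hence the new center $x'=x-\alpha S$ satisfies
$$f_r(x')\le f_r(x)-10^{-4}\,\frac{k\Gamma\varepsilon}{nL},\qquad \|g(x')\|\le2\Gamma. \tag{4}$$

By (a), the new value of $B$ is at least $f_r(x)-2r\Gamma\kappa+\ell$. The new probes $z'$ satisfy $f(z')\le f_r(x')+4r\Gamma\kappa$. Since
$$6r\Gamma\kappa+s\le7\cdot10^{-5}\,\frac{k\Gamma\varepsilon}{nL},$$
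(4) implies (3) for the next stage.

Finally, $f_r(x^0)-\widehat f\le2\Delta$ and $f_r\ge\widehat f$. By (4), a center with $\Gamma\le\varepsilon$ is reached after at most $2\cdot10^4nT/k$ stages. Its probes are $2\varepsilon$-stationary. The number of trials used is at most $CnTM\le N$. □

## 6 A lower bound for all elitist methods

### 6.1 Hard functions

We need functions with about $T$ hidden vectors that must be found one after another. Carmon et al. [8] construct such chains in dimension larger than $T$. To work in polylogarithmic dimension, we reuse the same coordinates along a binary tree. Recursive constructions in fixed dimension appear in [19]. The construction below is self-contained.

Fix $K\ge1$ with $n\ge2K$. Split $z\in\mathbb R^n$ into blocks $z^{(0)},\dots,z^{(K)}$. Blocks $1,\dots,K$ have dimension $d:=\lfloor n/(2K)\rfloor$, and block $0$ has the remaining dimension $m\ge n/2$. Put $R_0=D_0=1$ and
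$$R_j=\frac{(3/2)^j}{200},\quad D_j=2D_{j-1}+R_j\quad(j\ge1),\qquad W_j=\frac{(7/4)^j}{64}\quad(j\ge0).$$
Then $2^j\le D_j\le2^{j+1}$ and $W_j\ge W_{j-1}+R_j$.

Take a complete binary tree of height $K$. Give each node of height $j$ a unit vector $v$ in block $j$, called its **key**, and put
$$\psi_v(z):=\exp\big(-\|z^{(j)}/R_j-v\|^2\big).$$
We say that $z$ **hits** the node if $\psi_v(z)>1/2$. Since $\sqrt{1-\log2}>1/2$, a hit implies
$$v^Tz^{(j)}>\tfrac12\|z^{(j)}\|. \tag{5}$$

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We assign a function $h$ to each node. At a leaf, $h:=\psi_v$.

At a node of height $j\ge1$, let $h'$ and $h''$ belong to the left and right child, and write $\psi=\psi_v$. Define
$$h:=(1-\chi_1)h'+\chi_1(D_{j-1}+h'')+R_j\psi\,\big[1-(1-\chi_2)(1-\chi_3)\big], \tag{6}$$
where
$$\chi_1=\chi(10\psi-6),\qquad \chi_2=\chi(10\psi-5),\qquad \chi_3=\chi\Big(2-\frac{D_{j-1}-h'}{W_{j-1}}\Big).$$
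Once $h'$ is nearly maximal, the last term of (6) leads to the key of the node. Near that key, the right subtree takes over the lower blocks.

Finally, put
$$\bar f(z):=\sum_{j=0}^K\big(\|z^{(j)}\|-R_j\big)_+^2-h_{\rm root}(z).$$
The following result shows that the smoothness of $\bar f$ does not depend on $K$, and that small gradients occur only near its lowest values.

**Proposition 4** *There are absolute constants $L_0,\gamma>0$ such that, for all keys:*

*(i) $\nabla\bar f$ is $L_0$-Lipschitz, and $\bar f(0)-\inf\bar f\le2^{K+1}$.*

*(ii) $\|\nabla\bar f(z)\|\ge\gamma$ whenever $h_{\rm root}(z)<D_K-W_K$.*

*Proof* By induction, $0\le h\le D_j$ at height $j$. Write (6) as $h=\Phi(h',h'',\psi)$, and abbreviate $R=R_j$, $W=W_{j-1}$, $D=D_{j-1}$. Since $D+h''\ge h'$, all three partial derivatives $\Phi_1,\Phi_2,\Phi_3$ are nonnegative.

(i) Differentiation gives
$$\Phi_1+\Phi_2\le1+CR/W,\qquad \Phi_3+|\Phi_{33}|\le CD,$$
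$$|\Phi_{11}|\le CR/W^2,\qquad |\Phi_{13}|+|\Phi_{23}|\le C,\qquad \Phi_{12}=\Phi_{22}=0 .$$
Moreover, $\|\nabla\psi\|\le C/R$ and $\|\nabla^2\psi\|\le C/R^2$. Let $G_j$ and $H_j$ be the suprema of $\|\nabla h\|$ and $\|\nabla^2h\|$ at height $j$. The chain rule yields
$$G_j\le(1+CR/W)G_{j-1}+CD/R,$$
$$H_j\le(1+CR/W)H_{j-1}+C\big(RG_{j-1}^2/W^2+G_{j-1}/R+D/R^2\big).$$

Since $R/W=\mathcal O((6/7)^j)$, the product of the factors $1+CR/W$ is bounded. Thus $G_j=\mathcal O((4/3)^j)$. The additive term in the second recursion is then $\mathcal O((128/147)^j+(8/9)^j)$, so $H_j$ is bounded.

The sum in $\bar f$ is the squared distance to a convex set, so its gradient is 2-Lipschitz. The bound on the gap follows from $\bar f(0)\le0$ and $\bar f\ge-D_K$.

(ii) Put $\gamma:=6e^{-9}$. First suppose that $\|z^{(j)}\|\le2R_j$ for all $j$. Then $\varrho:=\|z^{(j)}/R_j-v\|\le3$ for every key, and
$$R_j\|\nabla\psi_v\|=2\varrho e^{-\varrho^2}\ge\gamma\quad\text{whenever }\psi_v\le63/64. \tag{7}$$
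We claim that $h<D_j-W_j$ implies $\|\nabla h\|\ge\gamma$. At a leaf this is (7). At other nodes there are three cases.

Case 1. $\psi\le0.6$ and $h'<D-W$. Then $\Phi_1\ge1$ and $\Phi_2=0$. The gradient in the blocks below $j$ is $\Phi_1\nabla h'$, and induction applies.

Case 2. $\psi\le0.7$, and Case 1 does not hold. The bracket in (6) equals 1, so $\Phi_3\ge R$. By (7), the gradient in block $j$ has norm at least $\gamma$.

Case 3. $\psi>0.7$. Locally $h=D+h''+R\psi$. Hence $h<D_j-W_j$ implies $h''<D+R-W_j\le D-W$, and induction applies.

Now let $z$ be arbitrary. The function $h_{\rm root}$ is nondecreasing in each $\psi_v$. Each $\psi_v$ is radially nonincreasing in its block when $\|z^{(j)}\|\ge R_j$. So the gradients of the two parts of $\bar f$ have a nonnegative inner product, and
$$\|\nabla\bar f\|^2\ge\|\nabla h_{\rm root}\|^2+4\sum_j\big(\|z^{(j)}\|-R_j\big)_+^2 .$$
If some $\|z^{(j)}\|>2R_j$, then $\|\nabla\bar f\|\ge2R_j\ge\gamma$. Otherwise the claim applies. □

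Order the nodes recursively: first the left subtree, then the node, then the right subtree. Call a leaf **regular** if, in every subtree of height $j\le K$ that contains it, its position $i\in\{1,\dots,2^j\}$ among the leaves satisfies
$$2^j-i+\tfrac12\ge2W_j .$$
The next result says that each regular leaf hides everything that comes after it.

**Proposition 5** *At least $2^{K-1}$ leaves are regular. For each regular leaf $\lambda$, with key $v$, there is a function $\bar f_\lambda(z)$ that depends only on $z$, on the keys before $\lambda$, and on $v^Tz^{(0)}$. If $z$ hits neither $\lambda$ nor any later node, then*
$$\bar f(z)=\bar f_\lambda(z)\qquad\text{and}\qquad\|\nabla\bar f(z)\|\ge\gamma .$$

*Proof* In a subtree of height $j$, at most $4W_j$ positions violate the condition. The fraction of irregular leaves is therefore at most $\sum_j4W_j2^{-j}\le1/2$.

Let $z$ hit neither $\lambda$ nor a later node. We claim that in every subtree containing $\lambda$, with $\lambda$ at position $i$,
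$$D_j-h\ge2^j-i+\tfrac12 . \tag{8}$$
For $j=0$ this says $\psi_v\le1/2$. For $j\ge1$ there are two possibilities.

- If $\lambda$ is on the right, use $h\le D_{j-1}+h''+R_j$. It gives $D_j-h\ge D_{j-1}-h''$.
- If $\lambda$ is on the left, the node is not hit, so $h\le h'+R_j$. This gives $D_j-h\ge2^{j-1}+D_{j-1}-h'$.

In both cases (8) follows by induction.

Define $\bar f_\lambda$ by replacing (6) with $h:=h'$ at each ancestor that has $\lambda$ on its left. At every other ancestor, $h'$ and $\psi$ involve only earlier keys. So $\bar f_\lambda$ has the stated dependence.

For the given $z$, the replacement changes nothing. Indeed, $\chi_1=\chi_2=0$ at those ancestors because they are not hit, and $\chi_3=0$ by (8) and regularity. At the root, (8) gives $h_{\rm root}\le D_K-2W_K$, so Proposition 4(ii) applies. □

### 6.2 The lower bound

We compare the true run with a run in which coins decide which trials succeed. Condition (9) below lets the margins of Proposition 2 pay for the relative entropy between the two runs.

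**Theorem 3** *There are absolute constants $c,C$ with the following property. Assume (A3), $T\ge C$, $n\ge C\log T\,\log(NT)$, and $\rho_N\le\Delta$. Let $0<p\le1/2$ and $s>0$ satisfy*
$$F(t)\log\frac{F(t)}p\le\frac{I(t)}s\quad\text{for all }t\in\mathbb R, \tag{9}$$
*as well as*
$$Np\le cnT,\qquad s\ge Cq\delta. \tag{10}$$
*Then for every $q$-elitist method there is an $f$ satisfying (A1) and (A2) such that, with probability at least $3/4$, none of $x^0,z_1,\dots,z_N$ is $\varepsilon$-stationary.*

*Proof* **Step 1: scaling.** We may take $x^0=0$. Put $\varepsilon'=2\varepsilon/\gamma$ and
$$f(x):=\frac{L_0\varepsilon'^2}L\,\bar f\Big(\frac{Lx}{L_0\varepsilon'}\Big),$$
where $K$ is the largest integer with $2^{K+1}\le\gamma^2T/(4L_0)$. Then (A1) and (A2) hold. We rescale hits and the functions $\bar f_\lambda$ in the same way, and call the latter $f_\lambda$.

Choose the keys independently and uniformly. Let $\lambda_1<\dots<\lambda_J$ be the regular leaves, so that $J\ge c_0T$ for an absolute $c_0>0$. The point $0$ hits nothing, and $f(0)$ does not depend on the keys.

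**Step 2: phases.** Initially $\lambda_1$ is the *current* leaf. Call a trial *lucky* if it hits a node later than the current leaf.

When a trial hits the current leaf $\lambda_i$, phase $i$ ends. The leaf $\lambda_{i+1}$ then becomes current before the trial is answered. The run *finishes* when phase $J$ ends. By Proposition 5, no $\varepsilon$-stationary point is evaluated until a trial is lucky or the run finishes.

Consider the *surrogate run*, in which each trial is answered using $f_\lambda$ for the current leaf $\lambda$. It agrees with the true run until the first lucky trial or the finish. In the surrogate run, the keys after the current leaf are independent of the history and are uniform.

By (5) and Proposition 1(ii), the probability of a lucky trial up to the finish is therefore at most
$$N2^{K+2}e^{-c'd}\le1/8,$$
where $c'>0$ is absolute. Here we used the assumption on $n$.

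Let $E$ be the event that the run finishes within $N$ trials, none of them lucky. Let $\mathbb P$ be the joint law of the keys, the random choices of the method, and its observations. It remains to prove $\mathbb P(E)\le1/8$.

**Step 3: a run decided by coins.** Define a second law $\mathbb Q$ by changing only the outcomes of the trials. Each trial now succeeds with probability $p$, independently of everything before it.

On a success, the revealed value is $f(z_t)+\xi$, where $\xi$ has the noise distribution conditioned on $f(z_t)+\xi<b_t$. If that condition has probability zero, the revealed value is $b_t-1$. Under $\mathbb Q$, failures carry no information about the keys.

We bound $\mathbb Q(E)$ by the probability that the surrogate version of this run finishes. Call a phase *short* if it ends after at most $m_0:=\lfloor m/100\rfloor$ successes have been answered in it.

Fix $i$. Condition on the keys before $\lambda_i$ and on all randomness other than the keys. This determines the history up to phase $i$, and the key $v$ of $\lambda_i$ is still uniform. Imagine that phase $i$ continues regardless of hits. The trials then depend on $v$ only through one adaptively chosen inner product $v^Tz_t^{(0)}$ per success.

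Suppose that a given trial $t$ hits $\lambda_i$ after at most $m_0$ successes. Regard $v^Tz_t^{(0)}$ as one more measurement. By (5), the projection of $v$ on the span of the measured directions has norm greater than $1/2$.

Orthonormalize these directions in order, padding their number to $m_0+1$. By rotational invariance, the coordinates of $v$ along them are distributed like its first $m_0+1$ coordinates. The norm of those coordinates is a 1-Lipschitz function of $v$, with mean at most $\sqrt{(m_0+1)/m}\le1/4$. Proposition 1(ii) and a union bound over $t$ show that phase $i$ is short with conditional probability at most
$$2Ne^{-2c_1m}\le e^{-c_1m},$$
where $c_1>0$ is absolute.

If the run finishes with at most $Jm/200$ successes, at least $J/2$ phases are short. This has probability at most $2^Je^{-c_1mJ/2}$.

For small $c$ in (10) we have $Np\le Jm/(200e^2)$. Then more than $Jm/200$ successes occur with probability at most $e^{-Jm/200}$. Hence, for an absolute $c_2>0$,
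$$\mathbb Q(E)\le2e^{-c_2nT}. \tag{11}$$

**Step 4: change of measure.** Given the keys and the history, trial $t$ succeeds under $\mathbb P$ with probability $p_t=F(b_t-f(z_t))$. When $p_t>0$, the value revealed on a success has the same conditional law under $\mathbb P$ and $\mathbb Q$. The chain rule for relative entropy, (9), and Proposition 2 give
$$\begin{aligned}
\mathrm{KL}(\mathbb P\|\mathbb Q)&=\mathbf E_{\mathbb P}\sum_{t=1}^N\Big(p_t\log\frac{p_t}p+(1-p_t)\log\frac{1-p_t}{1-p}\Big)\\
&\le\frac1s\,\mathbf E_{\mathbb P}\sum_{t=1}^NI\big(b_t-f(z_t)\big)+2Np\;\le\;\frac{3q\Delta}s+2Np .
\end{aligned}$$
By (10), this is at most $(3/C+2c)nT$.

The data processing inequality for the event $E$ gives
$$\mathbb P(E)\log\frac1{\mathbb Q(E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2 .$$
With (11), we obtain $\mathbb P(E)\le1/8$ when $c$ is small and $C$ is large.

Averaged over the keys, the method thus evaluates an $\varepsilon$-stationary point with probability at most $1/4$. The same bound holds for some fixed choice of keys. □

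## 7 The optimal complexity

Let $N_q^*$ be the least $N$ for which some $q$-elitist method has the following property. For every $f$ satisfying (A1) and (A2), it evaluates an $\varepsilon$-stationary point within $N$ trials with probability at least $1/2$.

### 7.1 Bounded noise

The next theorem is our main result. It includes the noise used in the experiments of [14].

**Theorem 4** *Assume (A3), with $F$ continuous, the noise supported in $[\ell,\ell+2\omega]$, and*
$$a_1(t/\omega)^a\le F(\ell+t)\le a_2(t/\omega)^a\qquad(0\le t\le2\omega),$$
*where $a,a_1,a_2>0$. There are constants $c,C$, depending only on $a,a_1,a_2$, such that the following holds. Suppose that*
$$T\ge C,\qquad n\ge C\log^2T,\qquad Cq\delta\le\omega\le\Delta/2,$$
*and put*
$$A_q:=\frac{nL\Delta}{\varepsilon^2}\Big(\frac{nL\omega}{q\varepsilon^2}\Big)^a .$$

*(i) $N_q^*\ge cA_q$.*

*(ii) $N_1^*\le CA_1$, and **MRS** attains this bound.*

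*(iii) If $q\le\sqrt n$, then $N_q^*\le CA_q\log^{1+2a}(nT)$.*

*Proof* Note that $\rho_N\le2\omega\le\Delta$ and $nT\le A_q\le(nT)^{1+a}$.

(i) For all $t>0$, the hypothesis gives
$$F(\ell+t)\le a_2(t/\omega)^a,\qquad F(\ell+t/2)\ge2^{-a}\frac{a_1}{a_2}F(\ell+t).$$
Hence $I(\ell+t)\ge\frac t2F(\ell+t/2)\ge c'tF(\ell+t)$, with $c'=2^{-a-1}a_1/a_2$.

For $t_0>0$, put $p=a_2(t_0/\omega)^a$. Then
$$\log\frac{F(\ell+t)}p\le a\log\frac t{t_0}\le\frac{at}{t_0},$$
so (9) holds with $s=c't_0/a$.

Take $t_0$ to be a large constant multiple of $q\delta$, and take $N$ to be the integer part of a small constant multiple of $nT/p$. Then (10) holds. Also $p\le1/2$, because $\omega\ge Cq\delta$. The condition on $n$ in Theorem 3 follows from $n\ge C\log^2T$ and $\log N=\mathcal O(\log(nT))$. So Theorem 3 gives (i).

(ii) Take $\pi_{j(\varepsilon)}=1$ and $p=a_1(\delta/(16\omega))^a$. By (2), the expected number of iterations with $\|g(x^t)\|>\varepsilon$ is $\mathcal O(A_1)$. Now apply Markov's inequality.

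(iii) Let $N$ be the claimed bound, rounded down, and let $\eta=1/4$. Then $\Lambda=\mathcal O(\log(nT))$. If $q<C_1^4\Lambda^2$, use (ii) and $A_1=q^aA_q$. Otherwise apply Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$ and with $p=a_1(s/\omega)^a$. It requires only $N\ge C'A_q\Lambda^{1+3a/2}$ for a constant $C'$. □

### 7.2 Log-concave noise

Suppose now that $F$ is continuous and $\log F$ is concave. This holds for every log-concave density. Let $Q$ be the quantile function of the noise, and define the **spacing**
$$w(p):=Q(p)-Q(p/e).$$
For $p\le1/2$, three standard examples are the following.

| Noise | Order of $w(p)$ |
|---|---|
| uniform on $[-\omega,\omega]$ | $\omega p$ |
| Gaussian with standard deviation $\sigma$ | $\sigma/\sqrt{\log(1/p)}$ |
| Laplace with scale $\sigma$ | $\sigma$ |

Up to logarithms, the spacing decides whether a given budget is enough.

**Theorem 5** *There are absolute constants $c,C$ with the following property. Assume (A3), with $F$ continuous and log-concave, and let*
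$$T\ge C,\qquad N\ge2CnT\log N,\qquad \rho_N\le\Delta .$$

*(i) If $q\le\sqrt n$ and $w\big(CnT\log N/N\big)\le cq\delta/\log^3N$, then $N_q^*\le N$.*

*(ii) If $n\ge C\log^2N$ and $w\big(cnT/N\big)\ge Cq\delta\log N$, then $N_q^*>N$.*

*Proof* (i) Put $p=CnT\log N/N$ and $\ell=Q\big(1/(8N+8)\big)$. The function $x\mapsto Q(e^x)$ is convex, since it is the inverse of $\log F$. Therefore
$$Q(p)-\ell\le w(p)\log\big(8(N+1)p\big)\le2w(p)\log N\le\frac{2cq\delta}{\log^2N}.$$
Let $\eta=1/4$, so that $\Lambda=\log(4N)$.

Case 1. $q\ge C_1^4\Lambda^2$. For small $c$, Theorem 2 applies with $\varepsilon/2$ in place of $\varepsilon$.

Case 2. $q<C_1^4\Lambda^2$. For small $c$ we have $Q(p)\le\ell+\delta/16$. Run **MRS** with $\pi_{j(\varepsilon)}=1$. Some noise value falls below $\ell$ with probability at most $1/8$. By (2) and Markov's inequality, all $N$ iterations are open with probability at most $768nT/(pN)\le1/8$. Outside these two events, some iterate is $\varepsilon$-stationary.

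(ii) Put $p=cnT/N$ and $w=w(p)$. If $F(t)\le p$, then (9) holds for every $s>0$.

If $F(t)>p$, concavity of $\log F$ gives $F(t-\tau)\ge F(t)e^{-\tau/w}$ for $0\le\tau\le w$. Hence $I(t)\ge wF(t)/2$. Since $\log(F(t)/p)\le\log N$, condition (9) holds with $s=w/(2\log N)$. Theorem 3 now applies. □

For Gaussian noise, $\rho_N\le\sigma\sqrt{2\log(N+1)}$. In the common range of (i) and (ii), the accuracy $\varepsilon$ is
$$\text{attainable if }\ \varepsilon^2\ge\frac{CnL\sigma\log^3N}q,\qquad\text{and unattainable if }\ \varepsilon^2\le\frac{cnL\sigma}{q\log^{3/2}N}.$$
So for Gaussian noise and $q=1$, the limit in [14] is real up to logarithms. The following example shows how large the difference from uniform noise can be.

**Corollary 1** *Let $L=\Delta=1$, and let $\varepsilon$ be a sufficiently small absolute constant. Let the noise be i.i.d. with mean zero and standard deviation $n^{-1/4}$. For large $n$,*
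$$N_1^*=\Theta(n^{7/4})\ \text{ for uniform noise},\qquad N_1^*\ge e^{c\sqrt n}\ \text{ for Gaussian noise}.$$

*Proof* For uniform noise, apply Theorem 4 with $a=1$ and $\omega=\sqrt3\,n^{-1/4}$.

For Gaussian noise, take $N=\lceil e^{c\sqrt n}\rceil$ with $c$ small. Then $\rho_N\le1$ and $n\ge C\log^2N$. The spacing in Theorem 5(ii) is at least of order $c^{-1/2}n^{-1/2}$, while $\delta\log N=\mathcal O(c\,n^{-1/2})$. So that result applies. □

## 8 Recommendation

The bounds are worst-case results, and no numerical experiments were made. They suggest the following.

- **For bounded independent noise**, a monotone solver does not need re-evaluations or a relaxed acceptance test in order to converge. It is enough to keep trying random directions at all step sizes.
- **Stored values are a resource.** Within the ranges of Theorems 4 and 5, keeping $q\le\sqrt n$ values has the effect of dividing the noise level by $q$, up to logarithms.
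- **Benchmarks should include noise with an unbounded lower tail.** By Corollary 1, the behaviour of a monotone solver under uniform noise need not predict its behaviour under Gaussian noise of the same variance.

Our lower bounds concern elitist methods on nonconvex functions, with a noise range at most the initial gap. We do not claim that the convex bounds in Theorem 1 are optimal, that Theorem 3 is tight for $q>\sqrt n$, or that the rates are optimal for methods that use the values of failed trials.
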